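# A Dimension Lower Bound for Residual-based Regularization of Anisotropic Ill-posed Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\beta$ in the Gaussian model $Y=X\beta+\sigma\xi$. The eigenvalues of $X^\top X$ are $k_1^{-\alpha_1}\cdots k_d^{-\alpha_d}$, and $\beta$ lies in an ellipsoid with weights $k_1^{\gamma_1}+\dots+k_d^{\gamma_d}$ and unknown $\gamma$. For $d=1$, Chernousova and Golubev proved that a cut-off chosen by Mallows' criterion is rate optimal. We show that for $d\ge2$ the extension of this result is governed by $\kappa(\gamma)=\sum_i(\max_j\alpha_j-\alpha_i)/\gamma_i$.

Let a diagonal filter be chosen by penalized least squares, with an arbitrary nonrandom penalty, from a family whose pass bands have Vapnik–Chervonenkis dimension at most $D$. On any neighbourhood of a point with $\kappa\ge1$, its worst-case risk exceeds the minimax rate by a factor of at least $c\sigma^{-c/D}$. A factor $C\sigma^{-C/D}$ is attainable, so a dimension of order $\log(1/\sigma)$ is necessary and sufficient for rate optimality. Near a point with $\kappa<1$, Mallows' criterion is rate optimal over a suitable family with only $d$ parameters.

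**Keywords:** ill-posed linear model, Mallows' criterion, multi-parameter regularization, anisotropic ellipsoid, minimax risk, Vapnik–Chervonenkis dimension.

**2020 Mathematics Subject Classification:** Primary 62C20; secondary 62G05, 62J05, 65J20.

## 1 Introduction and main results

Suppose that a vector $\beta\in\mathbb R^p$ is observed through

$$Y=X\beta+\sigma\xi. \tag{1.1}$$

The $n\times p$ matrix $X$ and the noise level $\sigma\in(0,1)$ are known, and $\xi$ is a standard Gaussian vector. We assume that the orthonormal eigenvectors $e_k$ of $X^\top X$ are indexed by frequencies $k\in\mathcal K=\{1,\dots,2^{M+1}-1\}^d$, with eigenvalues

$$\lambda(k)=k_1^{-\alpha_1}\cdots k_d^{-\alpha_d},\qquad \alpha_i\ge0 .$$

Spectra of this type arise in deconvolution with a product kernel and in the estimation of partial derivatives. Put $L=\log_2\sigma^{-2}$ and $\alpha_*=\max_i\alpha_i$. We require $M\ge L$, so that the model contains all relevant frequencies. No constant below depends on $M$ or $n$.

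With $\beta(k)=\langle\beta,e_k\rangle$ and the orthonormal vectors $e_k^*=Xe_k/\sqrt{\lambda(k)}$, the model gives

$$Z(k)=\langle Y,e_k^*\rangle=\theta(k)+\sigma\xi(k),\qquad \theta(k)=\sqrt{\lambda(k)}\,\beta(k),$$

where the $\xi(k)$ are independent standard Gaussian variables. A *filter* is a function $h:\mathcal K\to[0,1]$. It defines the estimator

$$\hat\beta^h=\sum_k h(k)\frac{Z(k)}{\sqrt{\lambda(k)}}\,e_k .$$

The unknown vector belongs to one of the anisotropic Sobolev ellipsoids

$$\mathcal W_\gamma=\Big\{\beta:\ \sum_k\big(k_1^{\gamma_1}+\dots+k_d^{\gamma_d}\big)\beta^2(k)\le1\Big\},\qquad\gamma\in(0,\infty)^d .$$

The minimax rate on $\mathcal W_\gamma$ is

$$R_\sigma(\gamma)=\sigma^{2q(\gamma)},\qquad q(\gamma)=\Big(1+\sum_{i=1}^d\frac{\alpha_i+1}{\gamma_i}\Big)^{-1}$$

(see Proposition 1). When $\gamma$ is only known to lie in a set $\Gamma$, we measure an estimator by its inefficiency

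$$I_\sigma(\hat\beta,\Gamma)=\sup_{\gamma\in\Gamma}\ \sup_{\beta\in\mathcal W_\gamma}\frac{\mathbf E\|\hat\beta-\beta\|^2}{R_\sigma(\gamma)} .$$

Our starting point is the following result [5, Theorem 4].

**Theorem 1 (Chernousova and Golubev).** *Let $d=1$ and $\alpha,\gamma>0$. Let $\bar h$ minimize Mallows' criterion*

$$\|Y-X\hat\beta^h\|^2+2\sigma^2\sum_kh(k) \tag{1.2}$$

*over the cut-offs $h(k)=\mathbf 1\{k\le m\}$. Then $I_\sigma(\hat\beta^{\bar h},\{\gamma\})$ stays bounded as $\sigma\to0$.*

Criterion (1.2) was designed for the prediction error [14, 11], so Theorem 1 says that tuning for prediction also serves for estimation. Li and Werner [13] extended it to ordered spectral filters under source and qualification conditions. Blanchard, Hoffmann and Reiß [1] proved a similar transfer for early stopping, and Jahn and Kirilin [10] obtained order-optimal bounds in probability for generalized cross-validation (GCV). These results concern one-parameter families of functions of $X^\top X$. Lepski [12] studied multivariate versions of the transfer, using sample splitting and a different selector based on pairwise comparisons of estimators.

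For $d\ge2$, the eigenvalues and the ellipsoid weights order the frequencies differently, and it is natural to use several tuning parameters. In practice these are often chosen by (1.2) or by GCV, see [2, 6]. We ask whether Theorem 1 survives for *some* family with a fixed number of parameters and *some* penalty.

**Definition.** Let $\mathcal H$ be a family of filters. A *residual rule* is a measurable choice

$$\hat h(Y)\in\arg\min_{h\in\mathcal H}\Big\{\omega(h)\|Y-X\hat\beta^h\|^2+\mathrm{pen}(h)\Big\}, \tag{1.3}$$

where $\omega:\mathcal H\to[1,4]$ and $\mathrm{pen}:\mathcal H\to\mathbb R$. The objects $\mathcal H$, $\omega$ and $\mathrm{pen}$ are nonrandom, but may depend on $X$, $\sigma$ and $\Gamma$. The *dimension* of the rule is the Vapnik–Chervonenkis (VC) dimension of the pass bands $\{k:h(k)\ge3/4\}$, $h\in\mathcal H$.

Mallows' criterion and its over-penalized variants have $\omega=1$. GCV has $\mathrm{pen}=0$ and $\omega(h)=(1-n^{-1}\sum_kh(k))^{-2}$, so it is covered when the filters have at most $n/2$ degrees of freedom.

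Our upper bounds use dyadic cells. For $\ell\in\mathcal L=\{0,\dots,M\}^d$ write $|\ell|=\sum_i\ell_i$ and

$$Q(\ell)=\{k:\ 2^{\ell_i}\le k_i<2^{\ell_i+1}\ \text{for all } i\},\qquad N_\ell=\#Q(\ell)=2^{|\ell|},$$

$$\|Z\|_\ell^2=\sum_{k\in Q(\ell)}Z^2(k),\qquad G_\ell=\|Z\|^2_\ell-2\sigma^2N_\ell .$$

We identify $\Lambda\subset\mathcal L$ with the indicator filter of $\bigcup_{\ell\in\Lambda}Q(\ell)$. For such filters, minimizing (1.2) is the same as maximizing $\sum_{\ell\in\Lambda}G_\ell$. The dyadic rectangular cut-offs are

$$B(m)=\{\ell\in\mathcal L:\ \ell_i\le m_i\ \text{for all }i\},\qquad m\in\mathcal M=\{m\in\mathcal L:\ |m|\le L\}.$$

These $d$ parameters suffice for adaptation when the criterion targets the estimation risk.

**Proposition 1.** *For every $\gamma$ there is $c>0$ such that every estimator satisfies $I_\sigma(\hat\beta,\{\gamma\})\ge c$. If $\tilde m$ maximizes $\sum_{\ell\in B(m)}2^{\alpha\cdot\ell}G_\ell$ over $\mathcal M$, then $I_\sigma(\hat\beta^{B(\tilde m)},(0,\infty)^d)\le C(\alpha)$.*

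This is essentially known. Cavalier, Golubev, Picard and Tsybakov [3] obtained sharp anisotropic adaptation by unbiased estimation of the estimation risk; see also Comte and Lacour [7] for deconvolution. A short proof is included for completeness.

For residual rules, the answer depends on

$$\kappa(\gamma)=\sum_{i=1}^d\frac{\alpha_*-\alpha_i}{\gamma_i}. \tag{1.4}$$

Here is the heuristic reason. The noise in $Q(\ell)$ contributes about $\sigma^22^{|\ell|}$ to the residual sum of squares, and about $\sigma^22^{|\ell|+\alpha\cdot\ell}$ to the estimation risk. For $d=1$ these quantities increase together. When $\kappa>1$, there is a long chain of cells along which the first decreases while the second increases quickly.

A residual rule then decides whether to keep a cell almost regardless of the later cells. Rate optimality forces it to decide correctly regardless of the earlier ones. So the family must approximately realize every pattern of kept and rejected cells. Our main result makes this precise.

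**Theorem 2.** *Let $\kappa(\gamma^0)>1$ and let $\Gamma$ be a neighbourhood of $\gamma^0$. There is $c=c(\alpha,\gamma^0,\Gamma)>0$ such that, for all $\sigma\in(0,1)$ and all integers $D\ge1$, every residual rule of dimension at most $D$ satisfies*

$$I_\sigma(\hat\beta^{\hat h},\Gamma)\ge c\,\sigma^{-c/D}.$$

The order $1/D$ of the exponent is exact.

**Theorem 3.** *For every integer $D\ge d$ there is a family of cut-offs of dimension at most $D$ over which the minimizer $\bar h$ of (1.2) satisfies*

$$I_\sigma\big(\hat\beta^{\bar h},(0,\infty)^d\big)\le C(\alpha)\,\sigma^{-2\alpha_*/\lfloor D/d\rfloor}.$$

Thus, in the setting of Theorem 2, residual rules can have bounded inefficiency exactly when their dimension is allowed to be at least of order $\log(1/\sigma)$.

The threshold $\kappa=1$ is exact as well. For $s\in(0,\infty)^d$ define the tilted cut-offs

$$\Lambda_s(m)=\{\ell\in\mathcal L:\ \alpha\cdot\ell+s_i\ell_i\le\alpha\cdot m+s_im_i\ \text{for all }i\},\qquad m\in\mathcal M. \tag{1.5}$$

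**Theorem 4.** *Let $\kappa(s)<1$, and let $\Gamma$ be a compact subset of $\{\gamma:\gamma_i\ge s_i\text{ for all }i\}$. The family (1.5) has dimension at most $d$, and the minimizer $\bar h$ of (1.2) over it satisfies $I_\sigma(\hat\beta^{\bar h},\Gamma)\le C(\alpha,s,\Gamma)$.*

For $d=1$ we have $\kappa=0$, and Theorem 4 is a dyadic version of Theorem 1. Together, Theorems 2 and 4 answer our question.

**Theorem 5.** *Fix $\gamma^0\in(0,\infty)^d$. Residual rules whose dimension and whose inefficiency on some fixed neighbourhood of $\gamma^0$ both stay bounded as $\sigma\to0$ exist if and only if $\kappa(\gamma^0)<1$.*

*Moreover, let $\kappa(\gamma^0)\ge1$, let $\Gamma$ be a neighbourhood of $\gamma^0$, and fix $D$. Suppose that a residual rule of dimension at most $D$ is given for each $\sigma$. Then there is a fixed $\gamma\in\Gamma$ such that $I_\sigma(\hat\beta^{\hat h},\{\gamma\})\ge\sigma^{-c'/D}$ along a sequence $\sigma\to0$, where $c'=c'(\alpha,\gamma^0,\Gamma)>0$.*

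*Proof.* Note that $\kappa(t\gamma^0)=\kappa(\gamma^0)/t$. If $\kappa(\gamma^0)<1$, apply Theorem 4 with $s=t\gamma^0$ and $t<1$ close to $1$.

If $\kappa(\gamma^0)\ge1$, the interior of $\Gamma$ contains a closed ball whose centre has $\kappa>1$. By Theorem 2 and compactness, there are $\sigma_r\to0$ and points $\gamma^r\to\gamma^\infty$ in this ball with $I_{\sigma_r}(\hat\beta^{\hat h},\{\gamma^r\})\ge(c/2)\sigma_r^{-c/D}$. Take $\gamma=t\gamma^\infty\in\Gamma$ with $t<1$ close to $1$. For large $r$ we have $\mathcal W_{\gamma^r}\subset\mathcal W_\gamma$ and $2|q(\gamma^r)-q(\gamma)|\le c/(3D)$. The second assertion follows with $c'=c/2$, and it implies the "only if" part. □

**Remark 1.** The hope was expressed in [5] that Theorem 1 would extend to Tikhonov regularization tuned by GCV. Consider the general form with $r$ diagonal penalties $p_j\ge0$ and parameters $\mu_j\ge0$,

$$\min_\beta\Big\{\|Y-X\beta\|^2+\sum_{j=1}^r\mu_j\sum_kp_j(k)\beta^2(k)\Big\}.$$

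Its pass bands are $\{\lambda-3\sum_j\mu_jp_j\ge0\}$. They are nonnegativity sets of functions from a vector space of dimension at most $r+1$, so their VC dimension is at most $r+1$ [8, Chapter 4]. Hence, on any neighbourhood of a point with $\kappa\ge1$, no fixed number of diagonal penalties gives the minimax rate when the $\mu_j$ are chosen by (1.2), or by GCV with at most $n/2$ degrees of freedom.

**Remark 2.** The lower bound concerns diagonal filters and adaptation to $\gamma$, although $\Gamma$ may be arbitrarily small. Some uncertainty about $\gamma$ is needed, since a deterministic cut-off is rate optimal on a single known ellipsoid. We do not determine the best constant in the exponent $c/D$.

## 2 Examples

The condition $\kappa>1$ holds in simple problems. Estimating a first partial derivative of a function of $d$ variables from direct observations corresponds to $\alpha=(0,\dots,0,2)$. If this derivative has Sobolev smoothness $\rho$ in every direction, then $\gamma_i=2\rho$ and $\kappa=(d-1)/\rho$. Theorem 2 applies around every such point with $\rho<d-1$.

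The tilt in (1.5) matters even when $\kappa=0$. The most obvious extension of Theorem 1, with one cut-off frequency per coordinate, is false.

**Proposition 2.** *Let $d\ge2$, let all $\alpha_i$ be positive, and let $\bar m$ minimize (1.2) over the cut-offs $B(m)$, $m\in\mathcal M$. For every $\gamma$ there is $c>0$ such that $I_\sigma(\hat\beta^{B(\bar m)},\{\gamma\})\ge\sigma^{-c}$ for all small $\sigma$. If $\sum_i\alpha_i/(\alpha_i+\gamma_i)>1$, then*

$$\sup_{\beta\in\mathcal W_\gamma}\mathbf E\|\hat\beta^{B(\bar m)}-\beta\|^2\to\infty\qquad\text{as }\sigma\to0 .$$

For instance, $\alpha=(4,4)$ are the exponents of a product Laplace kernel in the plane. With $\gamma=(2,2)$, the maximal risk of Mallows' criterion over dyadic rectangles tends to infinity. Over the tilted cut-offs with $s=\gamma$, the same criterion attains the minimax rate $\sigma^{1/3}$.

## 3 Proofs

### 3.1 Auxiliary facts

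The letters $c,C$ denote positive constants that do not depend on $\sigma$, $\beta$, $D$ or the rule. Put $\mathbf 1=(1,\dots,1)$ and $\nu=\alpha+\mathbf 1$. Define

$$x_i(\gamma)=q(\gamma)/\gamma_i,\qquad y(\gamma)=L\,x(\gamma).$$

Since $\nu\cdot x(\gamma)=1-q(\gamma)$, the vector $y=y(\gamma)$ satisfies

$$R_\sigma(\gamma)=\sigma^22^{\nu\cdot y}=2^{-\gamma_iy_i}\quad\text{for all }i,\qquad \mathbf 1\cdot y<L. \tag{3.1}$$

The map $\gamma\mapsto x(\gamma)$ is a homeomorphism onto $\{x\in(0,\infty)^d:\nu\cdot x<1\}$, with inverse $\gamma_i=(1-\nu\cdot x)/x_i$. We write $m^\circ=\lfloor y(\gamma)\rfloor\in\mathcal M$, rounding each coordinate down.

On $Q(\ell)$ we have $2^{\alpha\cdot\ell}\le1/\lambda(k)\le C2^{\alpha\cdot\ell}$. Hence every $\beta\in\mathcal W_\gamma$ satisfies

$$\sum_\ell2^{\alpha\cdot\ell+\max_i\gamma_i\ell_i}\|\theta\|_\ell^2\le1. \tag{3.2}$$

Set

$$R(\beta,\Lambda)=\sum_{\ell\notin\Lambda}2^{\alpha\cdot\ell}\|\theta\|^2_\ell+\sigma^2\sum_{\ell\in\Lambda}2^{\nu\cdot\ell}.$$

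If $\ell\notin B(m^\circ)$, then $\ell_i>y_i$ for some $i$. So (3.1) and (3.2) give

$$R(\beta,B(m^\circ))\le(1+2^d)R_\sigma(\gamma),\qquad\beta\in\mathcal W_\gamma. \tag{3.3}$$

The first lemma controls the noise in all cells at once.

**Lemma 1.** *There are random variables $\zeta_\ell\ge0$ such that*

$$\tfrac12\|\theta\|_\ell^2-\tfrac32\sigma^2N_\ell-\sigma^2\zeta_\ell\ \le\ G_\ell\ \le\ \tfrac32\|\theta\|_\ell^2-\tfrac12\sigma^2N_\ell+\sigma^2\zeta_\ell \tag{3.4}$$

*and $\|\xi\|_\ell^2\le\frac32N_\ell+\zeta_\ell$. The variable $\zeta=1+\sum_\ell2^{\alpha\cdot\ell}\zeta_\ell$ satisfies $\mathbf E\zeta^r\le C(\alpha,r)$ for all $r\ge1$.*

*Proof.* Write $G_\ell=\|\theta\|^2_\ell-\sigma^2N_\ell+\sigma^2\Delta_\ell$, where

$$\Delta_\ell=\sum_{k\in Q(\ell)}\big[\xi^2(k)-1+2\sigma^{-1}\theta(k)\xi(k)\big],$$

and let $A_\ell=N_\ell+\sigma^{-2}\|\theta\|_\ell^2$. For $|v|\le1/4$,

$$\log\mathbf Ee^{v\Delta_\ell}=N_\ell\Big[-v-\tfrac12\log(1-2v)\Big]+\frac{2v^2\|\theta\|^2_\ell}{\sigma^2(1-2v)}\le4v^2A_\ell .$$

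Taking $v=\pm1/16$, we obtain for $t\ge0$

$$\mathbf P\{|\Delta_\ell|>A_\ell/2+t\}\le2\exp(-N_\ell/64-t/16).$$

Let $\zeta_\ell$ be the sum of $[|\Delta_\ell|-A_\ell/2]_+$ and the same expression computed with $\theta=0$. The stated inequalities then hold, and $(\mathbf E\zeta_\ell^r)^{1/r}\le C(r)e^{-N_\ell/(64r)}$. The moment bound follows from Minkowski's inequality, because the series $\sum_{\ell\in\mathbb N_0^d}2^{\alpha\cdot\ell}\exp(-2^{|\ell|}/(64r))$ converges. □

In particular, for every set $\Lambda$, random or not,

$$\|\hat\beta^\Lambda-\beta\|^2\le C\big[R(\beta,\Lambda)+\sigma^2\zeta\big]. \tag{3.5}$$

The last term will be harmless, since $\sigma^2\le R_\sigma(\gamma)$.

**Lemma 2.** *Let $\mathcal A\subset\mathcal L$ and $\pi_\ell\ge0$. For $\Lambda\subset\mathcal A$ put*

$$r_\pi(\Lambda)=\sum_{\ell\in\mathcal A\setminus\Lambda}\pi_\ell\|\theta\|_\ell^2+\sigma^2\sum_{\ell\in\Lambda}\pi_\ell N_\ell .$$

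*If $\Lambda,\Lambda'\subset\mathcal A$ and $\sum_{\Lambda'}\pi_\ell G_\ell\ge\sum_\Lambda\pi_\ell G_\ell$, then*

$$r_\pi(\Lambda')\le3r_\pi(\Lambda)+2\sigma^2\sum_{\ell\in\mathcal A}\pi_\ell\zeta_\ell .$$

*Proof.* Cancel the cells of $\Lambda\cap\Lambda'$ in the assumption. Apply the upper bound in (3.4) on $\Lambda'\setminus\Lambda$ and the lower bound on $\Lambda\setminus\Lambda'$. This gives

$$\sum_{\Lambda\setminus\Lambda'}\pi_\ell\|\theta\|^2_\ell+\sigma^2\sum_{\Lambda'\setminus\Lambda}\pi_\ell N_\ell\le3\sum_{\Lambda'\setminus\Lambda}\pi_\ell\|\theta\|^2_\ell+3\sigma^2\sum_{\Lambda\setminus\Lambda'}\pi_\ell N_\ell+2\sigma^2\sum_{\mathcal A}\pi_\ell\zeta_\ell .$$

The remaining terms of $r_\pi(\Lambda)$ and $r_\pi(\Lambda')$ coincide and are nonnegative. □

**Lemma 3.** *For any functions $F_1,\dots,F_d$ on $\mathcal K$, the sets $\{k:F_i(k)\le t_i\text{ for all }i\}$, $t\in\mathbb R^d$, form a class of VC dimension at most $d$.*

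*Proof.* Given $d+1$ points, choose among them a maximizer of each $F_i$. A set of the class that contains these at most $d$ points contains all $d+1$. □

*Proof of Proposition 1.* The upper bound follows from Lemma 2 with $\mathcal A=\mathcal L$ and $\pi_\ell=2^{\alpha\cdot\ell}$, together with (3.3) and (3.5).

For the lower bound, let $\theta(k)=\pm a\sigma$ with independent uniform signs on $Q(m^\circ)$, and let $\theta=0$ elsewhere. By (3.1), $\beta\in\mathcal W_\gamma$ if $a=a(\alpha,\gamma)>0$ is small enough. Each coordinate in this cell has Bayes risk at least $c\sigma^2/\lambda(k)$. The total is at least $c\sigma^22^{\nu\cdot m^\circ}$, which is of order $R_\sigma(\gamma)$. □

### 3.2 Proof of Theorem 2

The assumption $\kappa(\gamma^0)>1$ enters only through the next lemma, which gives the direction of the chain.

**Lemma 4.** *There are $z\in\mathbb Z^d$ and a closed ball $\Gamma_0\subset\Gamma$ centred at $\gamma^0$ such that*

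$$\mathbf 1\cdot z\le-1,\qquad \nu\cdot z+\gamma_rz_r\ge1\quad\text{for all } r=1,\dots,d\text{ and }\gamma\in\Gamma_0. \tag{3.6}$$

*Proof.* We may assume that $\alpha_d=\alpha_*$. Take $z_r=-1/\gamma_r^0$ for $r<d$ and $z_d=\sum_{r<d}1/\gamma^0_r$. Then $\mathbf 1\cdot z=0$ and $\nu\cdot z=\kappa(\gamma^0)$. Hence $\nu\cdot z+\gamma_r^0z_r\ge\kappa(\gamma^0)-1>0$ for all $r$.

Decrease $z_d$ slightly, so that also $\mathbf 1\cdot z<0$. These strict inequalities persist for a nearby rational vector, uniformly over a small closed ball $\Gamma_0$. A large integer multiple of this vector satisfies (3.6). □

**The chain of cells.** Fix $\delta>0$ such that every $x$ with $\|x-x(\gamma^0)\|_\infty\le\delta$ equals $x(\gamma)$ for some $\gamma\in\Gamma_0$. Choose $\gamma_-\in(0,1]$ and $\gamma_+$ such that $\gamma_-\le\gamma_r\le\gamma_+$ on $\Gamma_0$.

Fix a residual rule of dimension at most $D$. We may assume that $I=I_\sigma(\hat\beta^{\hat h},\Gamma)$ is finite. Let $u_0\ge1$ be a large integer to be chosen later; the constants $C$ in Lemma 5 and in (3.11) will not depend on it. Let $u$ be the smallest integer such that

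$$u\ge u_0\qquad\text{and}\qquad I\le2^{\gamma_-u/3}. \tag{3.7}$$

With $|\nu|=\sum_r\nu_r$ and $S_0=\lceil2|\nu|+\gamma_++2\rceil$, define

$$\epsilon=2^{-\gamma_-u/3},\qquad T=2^{|\nu|u}\epsilon^{-2},\qquad\tau=2^{-(|\nu|+\gamma_+)u}\epsilon,\qquad S=S_0u .$$

Then $I\le1/\epsilon$ and

$$(T/\tau)\,2^{-S}\le2^{-2u}\epsilon^{-3}\le2^{-u}\le\epsilon^3. \tag{3.8}$$

Put $c_1=\delta/(S_0\|z\|_\infty+2)$ and $K=\lfloor c_1L/u\rfloor$. Our aim is to prove that

$$K\le CD. \tag{3.9}$$

We may therefore assume $K\ge D$. Define

$$\ell^j=\lfloor Lx(\gamma^0)\rfloor+jSz,\qquad j=1,\dots,K.$$

Each of the vectors $\ell^j$ and $\ell^j\pm u\mathbf 1$ differs from $Lx(\gamma^0)$ in the maximum norm by at most $1+KS\|z\|_\infty+u\le\delta L$. So each of them equals $y(\gamma)$ for some $\gamma\in\Gamma_0$. In particular, $\ell^j\in\mathcal M$.

Abbreviate $Q_j=Q(\ell^j)$, $N_j=N_{\ell^j}$ and $\|\cdot\|_j=\|\cdot\|_{\ell^j}$. The cells $Q_j$ are disjoint, and (3.6) gives

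$$\sum_{i>j}N_i\le2\cdot2^{-S}N_j. \tag{3.10}$$

For $t\in[0,\infty)^K$, consider the prior under which the $\theta(k)$ are independent, $\theta(k)\sim\mathcal N(0,\sigma^2t_j)$ on $Q_j$, and $\theta=0$ elsewhere. Let $\mathbf P_t$ and $\mathbf E_t$ refer to the joint law of $\beta$ and $Y$. The fraction of the energy in $Q_j$ that the rule leaves in the residual is

$$\phi_j(t)=\frac{\mathbf E_t\|(1-\hat h)Z\|_j^2}{\sigma^2(1+t_j)N_j}\in[0,1].$$

The next lemma shows that the rule must treat the last active cell correctly, whatever the earlier cells contain.

**Lemma 5.** *Suppose that $t_i\le2T$ for $i<j$ and $t_i=0$ for $i>j$. If $t_j=T$, then $\phi_j(t)\le C\epsilon^{1/4}$. If $t_j=\tau$, then $\phi_j(t)\ge1-C\epsilon^{1/4}$.*

*Proof.* Upper signs refer to the case $t_j=T$ and lower signs to the case $t_j=\tau$. Choose $\gamma\in\Gamma_0$ with $y=y(\gamma)=\ell^j\pm u\mathbf 1$.

We first show that the prior is nearly supported by $\mathcal W_\gamma$. By (3.1) and (3.6), the expected contribution of $Q_i$, $i\le j$, to the sum defining $\mathcal W_\gamma$ is at most

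$$
\begin{aligned}
Ct_i\sigma^22^{\nu\cdot\ell^i}\sum_r2^{\gamma_r\ell^i_r}
&=Ct_i\sum_r2^{\nu\cdot(\ell^i-y)+\gamma_r(\ell^i_r-y_r)}\\
&\le Ct_i\,2^{-(j-i)S}\sum_r2^{\mp(|\nu|+\gamma_r)u}.
\end{aligned}
$$

For $i=j$ this is at most $CT2^{-(|\nu|+\gamma_-)u}=C\epsilon$ in the first case, and at most $C\tau2^{(|\nu|+\gamma_+)u}=C\epsilon$ in the second. In both cases the sum over $i<j$ is at most $CT2^{(|\nu|+\gamma_+)u-S}\le C\epsilon$, by (3.8). Markov's inequality yields

$$\mathbf P_t\{\beta\notin\mathcal W_\gamma\}\le C\epsilon .$$

On $Q_j$ we have $\lambda(k)\le2^{-\alpha\cdot\ell^j}$. Conditioning on $\beta$ and using (3.1), we get

$$
\begin{aligned}
\mathbf E_t\big[\|\hat hZ-\theta\|_j^2;\ \beta\in\mathcal W_\gamma\big]
&\le2^{-\alpha\cdot\ell^j}IR_\sigma(\gamma)\\
&\le\epsilon^{-1}2^{\pm|\nu|u}\sigma^2N_j\le\epsilon\,\sigma^2(1+t_j)N_j .
\end{aligned}
$$

The last step uses the definition of $T$ in the first case, and $2^{-|\nu|u}\le2^{-u}\le\epsilon^3$ in the second.

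On the complementary event we use $\|\hat hZ-\theta\|_j^2\le2\|Z\|_j^2+2\|\theta\|_j^2$. The right-hand side has $L^2(\mathbf P_t)$ norm at most $C\sigma^2(1+t_j)N_j$. By the Cauchy–Schwarz inequality, the two events together give

$$\mathbf E_t\|\hat hZ-\theta\|_j^2\le C\sqrt\epsilon\,\sigma^2(1+t_j)N_j .$$

Since $\mathbf E_t\|Z-\theta\|^2_j=\sigma^2N_j$, the triangle inequality now yields

$$\Big|\sqrt{\phi_j(t)}-(1+t_j)^{-1/2}\Big|\le C\epsilon^{1/4}.$$

It remains to note that $T\ge\epsilon^{-2}$ and $\tau\le\epsilon$. □

The next lemma shows that the later cells cannot undo this decision. It is the only place where the form of the criterion (1.3) is used. The exchange argument in its proof is standard; in mechanism design it is known as monotonicity, see Rochet [15]. Using it on widely separated scales is reminiscent of the menu-size lower bounds of Hart and Nisan [9].

**Lemma 6.** *If $t_i=t_i'$ for $i<j$ and $t_j>t'_j$, then*

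$$\phi_j(t)\le4\phi_j(t')+\frac{4}{(t_j-t'_j)N_j}\sum_{i>j}|t_i-t'_i|N_i .$$

*Proof.* We construct the observations for all $t$ on one probability space. Let $g(k)$, $k\in\mathcal K$, be independent standard Gaussian variables. Let $\xi^\perp$ be an independent standard Gaussian vector in the orthogonal complement of the range of $X$. Put $Z^t(k)=\sigma\sqrt{1+t_i}\,g(k)$ on $Q_i$, and $Z^t(k)=\sigma g(k)$ outside the chain. Then $Y^t=\sum_kZ^t(k)e_k^*+\sigma\xi^\perp$ has the law of $Y$ under $\mathbf P_t$.

At $Y^t$, the criterion in (1.3) equals

$$\Phi_t(h)=\Phi_0(h)+\sigma^2\omega(h)\sum_it_iV_i(h),\qquad V_i(h)=\|(1-h)g\|_i^2 .$$

Let $h=\hat h(Y^t)$ and $h'=\hat h(Y^{t'})$. Adding the inequalities $\Phi_t(h)\le\Phi_t(h')$ and $\Phi_{t'}(h')\le\Phi_{t'}(h)$ cancels $\Phi_0$, and with it the penalty:

$$\sum_i(t_i-t_i')\big[\omega(h)V_i(h)-\omega(h')V_i(h')\big]\le0 .$$

The terms with $i<j$ vanish, and the $i$th bracket is at most $4\|g\|_i^2$ in absolute value. Hence

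$$(t_j-t'_j)\big[V_j(h)-4V_j(h')\big]\le4\sum_{i>j}|t_i-t_i'|\,\|g\|_i^2 .$$

Take expectations, using $\mathbf EV_j(h)=N_j\phi_j(t)$ and $\mathbf EV_j(h')=N_j\phi_j(t')$. □

**All patterns are detected.** Let $\eta\in\{0,1\}^K$ and $t=2T\eta$. If $\eta_j=1$, compare $t$ with $t'=(t_1,\dots,t_{j-1},T,0,\dots,0)$. Lemma 6 and (3.10) give

$$\phi_j(t)\le4\phi_j(t')+16\cdot2^{-S}.$$

If $\eta_j=0$, take $t'=(t_1,\dots,t_{j-1},\tau,0,\dots,0)$ and exchange the roles of $t$ and $t'$:

$$\phi_j(t')\le4\phi_j(t)+16(T/\tau)2^{-S}.$$

Lemma 5 applies to $t'$ in both cases. With (3.8), we conclude that for all $\eta$ and $j$,

$$\phi_j(2T\eta)\le C\epsilon^{1/4}\ \text{ if }\eta_j=1,\qquad\phi_j(2T\eta)\ge\tfrac14-C\epsilon^{1/4}\ \text{ if }\eta_j=0. \tag{3.11}$$

**From patterns to dimension.** Draw $\eta$ uniformly from $\{0,1\}^K$, and then draw $Y$ from $\mathbf P_{2T\eta}$. Independently, draw a uniform point $U_j$ from each $Q_j$. Put

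$$\chi_j=\mathbf 1\{\hat h(U_j)<3/4\},\qquad g_j=\frac{Z(U_j)}{\sigma\sqrt{1+2T\eta_j}} .$$

Given $\eta$, the variable $g_j$ is standard Gaussian, and

$$\phi_j(2T\eta)=\mathbf E\big[(1-\hat h(U_j))^2g_j^2\,\big|\,\eta\big],\qquad\frac{\chi_j}{16}\le(1-\hat h(U_j))^2\le\frac1{16}+\chi_j .$$

If $\eta_j=0$, then (3.11) and the Cauchy–Schwarz inequality give

$$\tfrac14-C\epsilon^{1/4}\le\tfrac1{16}+\sqrt{3\,\mathbf E[\chi_j\mid\eta]}.$$

If $\eta_j=1$, then

$$\mathbf E[\chi_j\mid\eta]\le\mathbf P\{|g_j|\le10^{-3}\mid\eta\}+16\cdot10^6\phi_j(2T\eta)\le10^{-3}+C\epsilon^{1/4}.$$

Since $\epsilon\le2^{-\gamma_-u_0/3}$, we can now fix $u_0$ so large that $\mathbf E[\chi_j\mid\eta]\ge1/192$ in the first case and $\mathbf E[\chi_j\mid\eta]\le1/384$ in the second. Consequently

$$\mathbf E\sum_{j=1}^K(1-2\eta_j)\chi_j\ge\frac K{768}. \tag{3.12}$$

We use two classical facts, see [8, Chapters 2 and 4]:

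- By Sauer's lemma, a class of VC dimension at most $D$ has at most $(eK/D)^D$ traces on $K\ge D$ points.
- For independent uniform signs $\varepsilon_j$ and a fixed set $\mathcal V\subset\{0,1\}^K$, we have $\mathbf E\max_{v\in\mathcal V}\sum_j\varepsilon_jv_j\le\sqrt{2K\log\#\mathcal V}$.

The vector $(1-\chi_j)_{j\le K}$ is the trace of a pass band on $U_1,\dots,U_K$. The signs $1-2\eta_j$ are independent of these points. Conditioning on the points, we deduce from (3.12) that

$$K/768\le\sqrt{2KD\log(eK/D)}.$$

Thus $K/D$ is bounded by an absolute constant, which proves (3.9).

Since $c_1L/u<K+1$, it follows that $u\ge cL/D$. If $u>u_0$, the minimality of $u$ in (3.7) gives $I>2^{\gamma_-(u-1)/3}\ge c\sigma^{-c/D}$. If $u=u_0$, then $\sigma^{-1/D}\le C$, and the assertion follows from the lower bound in Proposition 1. □

### 3.3 Proof of Theorem 3

We tune separately in bands where $\lambda$ varies little, as in blockwise estimation [4] and windowed regularization [6].

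Let $J=\lfloor D/d\rfloor$. On $\mathcal M$, the function $\alpha\cdot\ell$ takes values in $[0,\alpha_*L]$. So we can partition $\mathcal M$ into at most $J$ nonempty sets $\mathcal A_j$, on each of which $2^{\alpha\cdot\ell}$ varies by a factor of at most

$$\varrho=2^{\alpha_*L/J}=\sigma^{-2\alpha_*/J}.$$

Consider the family of all sets

$$\Lambda=\bigcup_j\big(B(m^j)\cap\mathcal A_j\big),\qquad m^j\in\mathcal M .$$

By Lemma 3, a shattered set has at most $d$ points in each band. It has none outside the bands. Hence the dimension is at most $dJ\le D$.

The minimizer $\bar\Lambda$ of (1.2) maximizes $\sum G_\ell$ in each band separately. Apply Lemma 2 with $\mathcal A=\mathcal A_j$ and the constant weight $\pi=\min_{\ell\in\mathcal A_j}2^{\alpha\cdot\ell}$, comparing $\bar\Lambda\cap\mathcal A_j$ with $B(m^\circ)\cap\mathcal A_j$. Sum over $j$, and note that both $\bar\Lambda$ and $B(m^\circ)$ exclude all cells outside $\mathcal M$. We obtain

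$$R(\beta,\bar\Lambda)\le\varrho\,\big[3R(\beta,B(m^\circ))+2\sigma^2\zeta\big].$$

The theorem follows from (3.3), (3.5) and Lemma 1. □

### 3.4 Proof of Theorem 4

The bound on the dimension follows from Lemma 3. Fix $\gamma\in\Gamma$ and $\beta\in\mathcal W_\gamma$. Write $R=R_\sigma(\gamma)$ and $\Lambda(m)=\Lambda_s(m)$, and let $\bar m$ be the selected index.

**Geometry of the cut-offs.** Let $f_i(z)=\alpha\cdot z+s_iz_i$, $A=\sum_i1/s_i$ and $A'=\sum_i\alpha_i/s_i$. Direct computation gives

$$\alpha\cdot z=\sum_ib_if_i(z),\qquad z_i=\frac{f_i(z)-\alpha\cdot z}{s_i},\qquad\mathbf 1\cdot z=\sum_ia_if_i(z), \tag{3.13}$$

where

$$b_i=\frac{\alpha_i}{s_i(1+A')}\ge0,\qquad a_i=\frac{1+A'-A\alpha_i}{s_i(1+A')}\ge\frac{1-\kappa(s)}{s_i(1+A')}>0 .$$

In particular, $\sum_ib_i<1$ and the linear map $f=(f_1,\dots,f_d)$ is invertible.

On the cone $\{z:f_i(z)\le0\text{ for all }i\}$, (3.13) gives $\alpha\cdot z\le0$ and $\mathbf 1\cdot z\le-c\|z\|$. Hence the sum $C_0$ of $2^{\mathbf 1\cdot z}$ over the integer points of this cone is finite, and

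$$\sum_{\ell\in\Lambda(m)}N_\ell\le C_0N_m,\qquad\alpha\cdot\ell\le\alpha\cdot m\quad\text{for }\ell\in\Lambda(m). \tag{3.14}$$

For each $i$ there is also a vector $z^i\in\mathbb Z^d$ such that

$$f_i(z^i)<0,\qquad f_j(z^i)>0\ \text{ and }\ z_j^i>0\ \text{ for } j\ne i,\qquad C_02^{\mathbf 1\cdot z^i}\le\tfrac18. \tag{3.15}$$

Indeed, solve $f_i(z)=-1$ and $f_j(z)=\delta$ for $j\ne i$, with a small $\delta>0$. By (3.13), $\mathbf 1\cdot z<0$ and $\alpha\cdot z<\delta$, so $z_j>0$ for $j\ne i$. A large integer multiple of a nearby rational vector satisfies (3.15). Put $C_1=\max_i|z^i_i|$.

**The variance.** We claim that

$$\sigma^22^{\nu\cdot\bar m}\le CR+\sigma^2(8\zeta)^{1+\alpha_*}. \tag{3.16}$$

If $\bar m_i\le m^\circ_i+C_1$ for all $i$, this follows from (3.1). Otherwise, choose $i$ with $\bar m_i>m^\circ_i+C_1$. By (3.15), the vector $m'=\bar m+z^i$ has nonnegative coordinates and $|m'|<|\bar m|$, so $m'\in\mathcal M$. The set $\mathcal D=\Lambda(\bar m)\setminus\Lambda(m')$ contains $\bar m$.

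Since $\bar m$ is optimal and $G_\ell\ge-2\sigma^2N_\ell$, (3.14) and (3.15) yield

$$\sum_{\ell\in\mathcal D}G_\ell\ge\sum_{\ell\in\Lambda(m')\setminus\Lambda(\bar m)}G_\ell\ge-2\sigma^2C_0N_{m'}\ge-\tfrac14\sigma^2N_{\bar m}.$$

Combining this with the upper bound in (3.4), we get

$$\sigma^2N_{\bar m}\le6\sum_{\ell\in\mathcal D}\|\theta\|_\ell^2+4\sigma^2\zeta. \tag{3.17}$$

Let $\ell\in\mathcal D$. For $j\ne i$ we have $f_j(\ell)\le f_j(\bar m)<f_j(m')$. Since $\ell\notin\Lambda(m')$, necessarily $f_i(\ell)>f_i(m')\ge f_i(\bar m)-C$. As $\alpha\cdot\ell\le\alpha\cdot\bar m$, this also gives $\ell_i\ge\bar m_i-C$. Using $0\le\gamma_i-s_i\le C$, we obtain

$$\alpha\cdot\ell+\gamma_i\ell_i=f_i(\ell)+(\gamma_i-s_i)\ell_i\ge\alpha\cdot\bar m+\gamma_i\bar m_i-C .$$

Because $\bar m_i>y_i(\gamma)$, (3.1) and (3.2) now imply

$$\sum_{\ell\in\mathcal D}\|\theta\|_\ell^2\le CR\,2^{-\alpha\cdot\bar m}.$$

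If $N_{\bar m}>8\zeta$, then (3.17) gives $\sigma^22^{\nu\cdot\bar m}\le CR$. If $N_{\bar m}\le8\zeta$, then $2^{\nu\cdot\bar m}\le(8\zeta)^{1+\alpha_*}$. This proves (3.16).

**The bias.** Let $\ell\notin\Lambda(m^\circ)$ and $z=\ell-m^\circ$. Choose $i$ that maximizes $s_iz_i$. Then $f_i(z)=\max_jf_j(z)>0$. Also $z_i>0$, since otherwise all coordinates of $z$ would be nonpositive and $f_i(z)\le0$. Hence $\alpha\cdot z+\gamma_iz_i>0$. By (3.1) and (3.2),

$$\sum_{\ell\notin\Lambda(m^\circ)}\|\theta\|^2_\ell\le2^{-\alpha\cdot m^\circ}\max_i2^{-\gamma_im_i^\circ}\le CR\,2^{-\alpha\cdot m^\circ}.$$

Moreover, $\sigma^2\le\sigma^2N_{m^\circ}\le R\,2^{-\alpha\cdot m^\circ}$. Lemma 2 with $\mathcal A=\mathcal L$ and $\pi=1$, together with (3.14), therefore gives

$$\sum_{\ell\notin\Lambda(\bar m)}\|\theta\|^2_\ell\le C\zeta R\,2^{-\alpha\cdot m^\circ}.$$

Use this bound for the cells of $B(m^\circ)$, where $\alpha\cdot\ell\le\alpha\cdot m^\circ$, and use (3.3) for the other cells. We arrive at

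$$\sum_{\ell\notin\Lambda(\bar m)}2^{\alpha\cdot\ell}\|\theta\|_\ell^2\le C\zeta R. \tag{3.18}$$

By (3.14), the variance term of $R(\beta,\Lambda(\bar m))$ is at most $C_0\sigma^22^{\nu\cdot\bar m}$. The theorem now follows from (3.5), (3.16), (3.18) and the moment bound in Lemma 1. □

### 3.5 Proof of Proposition 2

Suppose that $x\in(0,\infty)^d$ satisfies

$$\mathbf 1\cdot x+(\alpha_i+\gamma_i)x_i<1\qquad\text{for all }i, \tag{3.19}$$

and let $m=\lfloor Lx\rfloor\in\mathcal M$. For each $i$, take the frequency whose $i$th coordinate is $2^{m_i}$ and whose other coordinates equal $1$. Put $\theta^2(k)=2^{d+2}\sigma^2N_m$ at these $d$ frequencies, and $\theta=0$ elsewhere. By (3.19), the sum defining $\mathcal W_\gamma$ tends to zero as $\sigma\to0$. So $\beta\in\mathcal W_\gamma$ for small $\sigma$.

The cut-off $B(m)$ retains the whole signal and contains at most $2^dN_m$ frequencies. If $\bar m_i<m_i$ for some $i$, then $B(\bar m)$ misses one of the $d$ frequencies, and Lemma 2 with $\pi=1$ gives

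$$2^{d+2}N_m\le3\cdot2^dN_m+2\zeta .$$

By Lemma 1, the probability of this event tends to zero. Otherwise $B(\bar m)$ contains the cell $m$, and the loss is at least $\sigma^22^{\alpha\cdot m}\|\xi\|_m^2$. Since $\|\xi\|^2_m\ge N_m/2$ with probability tending to one, we obtain for small $\sigma$

$$\mathbf E\|\hat\beta^{B(\bar m)}-\beta\|^2\ge c\,\sigma^{2(1-\nu\cdot x)} .$$

At $x=x(\gamma)$, the left-hand side of (3.19) equals $1-\sum_{j\ne i}\alpha_jx_j<1$. Hence $x=(1+\delta)x(\gamma)$ satisfies (3.19) for small $\delta>0$, and for this choice $1-\nu\cdot x<q(\gamma)$. This proves the first assertion.

Finally, $x_i=t/(\alpha_i+\gamma_i)$ satisfies (3.19) whenever

$$0<t<t_0=\Big(1+\sum_i\frac1{\alpha_i+\gamma_i}\Big)^{-1}.$$

If $\sum_i\alpha_i/(\alpha_i+\gamma_i)>1$, then $\nu\cdot x>1$ for $t$ close to $t_0$. This proves the second assertion. □
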